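# Regularity and shape stability for optical microscale inclusions with nearly touching sheets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the cell problem of a three-dimensional plasmonic crystal whose conducting sheet may come arbitrarily close to itself. The sheet is a closed $C^{1,1}$ surface with curvature at most $\kappa$ and locally at most $N$ layers. The material tensors are complex, symmetric, coercive and Lipschitz continuous. We prove a full piecewise $H^2$ estimate with explicit dependence on the smallest gap $h$. The constant is of order $1$, $\log(e/h)$ or $h^{-(1-s_*)/2}$, according to whether an explicit exponent $s_*$ is greater than, equal to or less than one. For constant scalar materials and $L^2$ data, the threshold and both growth rates are optimal in this class of sheets, for every $N\ge2$. For uniformly $C^{1,1}$, nondegenerate parametrizations of such sheets, we deduce that the effective permittivity is Hölder continuous in the maximum norm of the deformation, independently of the gap. Optimal shapes therefore exist in the closure of this class without a barrier on the Jacobian.

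## 1. Introduction

A plasmonic crystal is a dielectric containing a periodic arrangement of conducting sheets, such as graphene. Its effective permittivity is computed from a cell problem and can be tuned by deforming the sheets. Bezbaruah, Maier and Wollner [1] proved that the deformed cell problem is well-posed and that the tangential derivatives of its solution have finite energy. Their constants depend on the reference geometry, on derivatives of the deformation, and on a lower bound for its Jacobian. They are not controlled when two parts of the sheet approach each other. This situation arises in practice: in [1, §4.3] the optimizer moves towards a self-touching shape when the Jacobian penalty is weakened.

We consider closed sheets with bounded curvature and a bounded number of layers, and have three aims:

- To strengthen the regularity theorem of [1] to an estimate of all second derivatives, with an explicit dependence on the gap and no reference to a bulk deformation (Theorem 2.3).
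- To obtain a modulus of continuity for the corrector and the effective permittivity that is independent of the gap, for uniformly $C^{1,1}$, nondegenerate parametrizations (Theorem 2.5).
- To show that, for constant scalar materials, the dependence on the gap in the regularity estimate cannot be improved (Theorem 4.1).

### 1.1. Cell problem and effective permittivity

Let $Y=\mathbb R^3/\mathbb Z^3$ be the unit cell and $\Sigma\subset Y$ the sheet. Denote the permittivity by $\varepsilon$, the surface conductivity by $\sigma$ and the frequency by $\omega$. Put $a=\mathrm i\sigma/\omega$ and
$$
B(u,v)=\int_Y\varepsilon\nabla u\cdot\nabla\bar v+\int_\Sigma a\nabla_{\mathbf t}u\cdot\nabla_{\mathbf t}\bar v ,
$$
where $\nabla_{\mathbf t}$ is the tangential gradient and the dot product is bilinear. The energy space is $H=\{v\in H^1(Y):v|_\Sigma\in H^1(\Sigma)\}$ with its natural norm. The correctors $\chi_i\in H$, normalized to have mean zero, and the effective permittivity are given by [1, 2, 3]
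$$
B(y_i+\chi_i,v)=0\quad\text{for all }v\in H,\qquad \varepsilon^{\rm eff}_{ij}=B(y_j+\chi_j,\,y_i+\chi_i).\tag{1.1}
$$

### 1.2. Approach

Near a point of almost contact, the sheet is a stack of graphs. We reduce the equation there to a Schrödinger-type system for the traces on the graphs, whose potentials are the reciprocal gap widths. The error of the reduction is bounded in $L^2$ independently of the gaps.

We then estimate the system by induction over groups of consecutive layers, weighting each group by a power of its thickness. The worst configuration consists of two bundles, of $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$ layers, that bend away from each other like two spheres. The upper bounds use no convexity, no geometric symmetry and no maximum principle.

### 1.3. Past works

The cell problem was derived in [2, 3]. The closest earlier results are those of [1, §2.4]. For a fixed interface, regularity under such Wentzell conditions is classical; see [4, 5].

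For interfaces without surface conductivity, estimates independent of the gap are due to Li and Vogelius [6] and Li and Nirenberg [7]. Recent work treats two nearly touching convex inclusions with resistive (Robin-type) interfaces and real coefficients. Following [8], Dong, Yang and Zhu [9, 10, 11] found a threshold between bounded and unbounded gradients and the optimal blow-up rates, including a logarithmic critical case. In two dimensions their model is dual to the one with conducting sheets; see [10] and the survey [12]. Our three regimes resemble theirs. We are not aware of published gap-explicit estimates for conducting sheets in three dimensions.

Several of our tools have precedents. Comparison with a function that is linear across the gap appears in [13], and reduction of the dimension in a narrow gap in [14]. The weighted estimate adapts Agmon's method [15]. For two layers it is related to the separation theorem of Everitt and Giertz [16]. Inequality (A.2) below is a geometric form of Glaeser's inequality [17].

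### 1.4. Paper organization

Section 2 gives the setting and the regularity and stability theorems. Section 3 applies them to shape optimization. Section 4 concerns optimality, and Section 5 concludes. The longer proofs are in Appendices A, B and C.

## 2. Problem description

### 2.1. Background: material parameters

**Assumption 2.1.** The tensors $\varepsilon,a\in W^{1,\infty}(Y;\mathbb C^{3\times3})$ satisfy $\varepsilon^T=\varepsilon$ and $a^T=a$. There are $\vartheta\in\mathbb R$ and $\alpha,\beta,M>0$ such that, for all $\xi\in\mathbb C^3$,
$$
\operatorname{Re}(e^{\mathrm i\vartheta}\varepsilon\xi\cdot\bar\xi)\ge\beta|\xi|^2,\qquad
\operatorname{Re}(e^{\mathrm i\vartheta}a\xi\cdot\bar\xi)\ge\alpha|\xi|^2,\qquad |a\xi|\le M|\xi| .
$$

The ellipticity of $\operatorname{Im}\varepsilon$ and $\operatorname{Re}\sigma$ assumed in [1] is the case $e^{\mathrm i\vartheta}=-\mathrm i$.

### 2.2. Sheets of bounded curvature

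Fix $\kappa>0$, an integer $N\ge2$, the length $\ell=\frac18\min(1,1/\kappa)$, and $\rho\in(0,\ell/8]$. A *sheet* is a compact embedded $C^{1,1}$ surface $\Sigma\subset Y$ without boundary. It need not be connected. Its geodesic distance $d_\Sigma$ is infinite between different components.

We use the standard local graph representation; cf. [18]. Suppose that the principal curvatures are at most $2\kappa$ in modulus almost everywhere. Then the geodesic ball of radius $2\ell$ about $p\in\Sigma$ lies in a part of $\Sigma$ that is a graph over the disc of radius $2\ell$ in $T_p\Sigma$. This graph has slope at most $1$ and Hessian at most $C\kappa$. In particular,
$$
d_\Sigma(p,p')<2\ell\quad\Longrightarrow\quad d_\Sigma(p,p')\le2|p-p'|.\tag{2.1}
$$

**Definition 2.2.** Two points of $\Sigma$ lie on *different layers* if $d_\Sigma(p,p')\ge\ell$. The *gap* $h(\Sigma)\in(0,1]$ is the least distance in $Y$ between two such points. The class $\mathcal S(\kappa,N)$ consists of the sheets with the following properties:

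- the principal curvatures are at most $\kappa$ in modulus;
- no ball of radius $\rho$ contains $N+1$ points that lie pairwise on different layers.

A bound on curvature and area gives such an $N$, since points on different layers have disjoint geodesic balls of radius $\ell/2$. The class imposes no lower bound on the gap.

Define
$$
\mu_n=\frac1{\lfloor n/2\rfloor}+\frac1{\lceil n/2\rceil},\qquad s_n=\frac1M\sqrt{\frac{\mu_n\alpha\beta}{\kappa}}\quad(n\ge2),\qquad s_*=s_N .
$$
The sequence $s_n$ is strictly decreasing. For $0<h\le1$ let
$$
\Lambda(h)=\begin{cases}1,&s_*>1,\\ \log(e/h),&s_*=1,\\ h^{-(1-s_*)/2},&s_*<1.\end{cases}
$$
Unless stated otherwise, the constants $c,C>0$ depend only on $\kappa,N,\rho,\alpha,\beta,M$ and the $W^{1,\infty}$ norms of $\varepsilon$ and $a$.

### 2.3. Well-posedness and regularity

For $f\in L^2(Y)$ and $g\in L^2(\Sigma)$ with $\int_Yf+\int_\Sigma g=0$, consider
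$$
B(u,v)=\int_Yf\bar v+\int_\Sigma g\bar v\qquad\text{for all }v\in H.\tag{2.2}
$$
Write $\nabla u^\pm$ for the pair of one-sided traces of $\nabla u$, and put
$$
\|u\|_{2,\Sigma}=\|u\|_{H^2(Y\setminus\Sigma)}+\|u\|_{H^2(\Sigma)}+\|\nabla u^\pm\|_{L^2(\Sigma)} .
$$

**Theorem 2.3 (Regularity).** *Let Assumption 2.1 hold, and let $\Sigma\in\mathcal S(\kappa,N)$ with $h(\Sigma)\ge h>0$. Then (2.2) has a unique solution $u\in H$ of mean zero, and*
$$
\|u\|_H+\Lambda(h)^{-1}\|u\|_{2,\Sigma}\le C\big(\|f\|_{L^2(Y)}+\|g\|_{L^2(\Sigma)}\big).
$$
*In particular, $\|\chi_i\|_H\le C$ and $\|\chi_i\|_{2,\Sigma}\le C\Lambda(h)$.*

The proof is in Appendix A.

**Remark 2.4.** The tangential regularity of [1] follows from the case of one fixed sheet. Apply the theorem on the reference sheet with the transformed tensors, after extending the surface tensor to $Y$. Under the hypotheses of [1], the forcing has the form (2.2). For a Lipschitz field $\tau$ tangent to the sheet, $\tau\cdot\nabla u$ has no jump and therefore lies in $H$. Theorem 2.3 also controls the normal derivatives and needs no global tangent frame.

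### 2.4. Dependence on the deformation field

As in [1], the materials are evaluated at the deformed position, so (1.1) depends on a deformation only through the deformed sheet. Fix a smooth reference sheet $\hat\Sigma$ and $L\ge1$. Let $\mathcal Q$ be the set of all $q\in C^{1,1}(\hat\Sigma;\mathbb R^3)$ such that $X=\mathrm{id}+q$ is injective and
$$
\|q\|_{C^{1,1}}\le L,\qquad |dX\,\xi|\ge|\xi|/L\ \text{ for tangent vectors }\xi,\qquad X(\hat\Sigma)\in\mathcal S(\kappa,N).
$$

**Theorem 2.5 (Stability).** *Let Assumption 2.1 hold. Let $q_0,q_1\in\mathcal Q$ have correctors $\chi^0,\chi^1$, and suppose that $d=\|q_1-q_0\|_{L^\infty(\hat\Sigma)}\in(0,1]$. Then*
$$
|\varepsilon^{\rm eff}(q_1)-\varepsilon^{\rm eff}(q_0)|+\|\nabla(\chi^1-\chi^0)\|^2_{L^2(Y)}+\|\nabla_{\mathbf t}(\chi^1\!\circ X_1-\chi^0\!\circ X_0)\|^2_{L^2(\hat\Sigma)}\le C\,d\,\Lambda(d)^2 .\tag{2.3}
$$
*The constant may also depend on $\hat\Sigma$ and $L$. It does not depend on the gaps of the two sheets.*

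The right side equals $Cd$, $Cd\log^2(e/d)$ or $Cd^{s_*}$ in the three regimes. The proof is in Appendix B.

The dependence theorem of [1] concerns Lipschitz deformations and correctors in reference coordinates. It is local in $q$, and its proof compares transformed tensors, which contain $\nabla q$. Theorem 2.5 asks more of $q$ on the sheet and nothing in the bulk, and it is uniform up to contact.

## 3. Shape optimization problem

Let $\overline{\mathcal Q}$ be the closure of $\mathcal Q$ in the maximum norm. Its elements define $C^{1,1}$ immersions, which may touch themselves.

**Corollary 3.1.** *Let Assumption 2.1 hold and let $\mathcal Q\neq\emptyset$. Then $\varepsilon^{\rm eff}$ has a unique continuous extension to $\overline{\mathcal Q}$. For every target tensor and every lower semicontinuous $\mathcal P:\overline{\mathcal Q}\to[0,\infty)$, including $\mathcal P=0$, the functional*
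$$
\tfrac12\|\varepsilon^{\rm eff}(q)-\varepsilon^{\rm target}\|_{\rm Fr}^2+\mathcal P(q)
$$
*attains its minimum on $\overline{\mathcal Q}$.*

*Proof.* By Theorem 2.5, $\varepsilon^{\rm eff}$ is uniformly continuous on $\mathcal Q$. The set $\overline{\mathcal Q}$ is compact by the Arzelà–Ascoli theorem. ∎

## 4. Optimality and an illustration

Let $\varepsilon$ and $a$ be nonzero complex constants with $z=a/\varepsilon\notin(-\infty,0]$. Assumption 2.1 holds with $M=|a|$ and $\alpha/|a|=\beta/|\varepsilon|=\cos(\frac12\arg z)$. With this choice,
$$
s_*=\operatorname{Re}\gamma,\qquad \gamma=\sqrt{\mu_N/(\kappa z)} .\tag{4.1}
$$
Theorem 2.3 is then uniform in the gap when $z$ lies inside the cardioid $\kappa|z|=\mu_N\cos^2(\frac12\arg z)$. It is uniform for no other $z$.

**Theorem 4.1 (Optimality).** *For every $\kappa>0$ and $N\ge2$ there are sheets $\Sigma_h\in\mathcal S(\kappa,N)$, defined for small $h$, with $h/2\le h(\Sigma_h)\le h$, such that the following holds for constant scalar materials and $s_*$ as in (4.1).*

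*(a) If $s_*\le1$, then for all small $h$ there are data with $\|f\|_{L^2}+\|g\|_{L^2}\le1$ whose solution satisfies $\|u\|_{H^2(\Sigma_h)}\ge c\Lambda(h)$.*

*(b) Let $N=2$. If $z>0$ and $s_*<1$, then $\|\chi_3\|_{H^2(\Sigma_h)}\ge c\Lambda(h)$ for small $h$. For almost every complex $z$ with $s_*<1$,*
$$
\limsup_{h\to0}\frac{\log\|\chi_3\|_{H^2(\Sigma_h)}}{\log(1/h)}=\frac{1-s_*}2 .
$$

The proof is in Appendix C.

As an illustration, take $\varepsilon=1$ and the Drude conductivity $\sigma=\mathrm i\omega_p/(\omega+\mathrm i/\tau)$. Then
$$
s_*^2=\frac{\mu_N\,\omega}{2\kappa\omega_p}\Big(\sqrt{\omega^2+\tau^{-2}}-\omega\Big).
$$
The values $\omega_p=4/137$, $\tau=100$, $\omega=0.3$ and $1/\kappa=0.3$ from [1] give $s_*\approx0.02$ for $N=2$. Three-dimensional sheets with these parameters are far inside the singular regime.

## 5. Conclusion and outlook

For closed sheets with bounded curvature and boundedly many layers, one exponent controls both the growth of the $H^2$ norm near contact and the continuity of the effective permittivity. For constant scalar materials, the growth rate is exact.

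*Outlook.* We have not proved that $s_*$ is optimal for anisotropic tensors, or that the modulus in (2.3) is optimal. The extension in Corollary 3.1 is defined by continuity, and it would be useful to describe it by a cell problem on the touching sheet. Sheets with edges have further singularities [19] and are not covered.

## Appendix A. Proof of Theorem 2.3

After multiplying by $e^{\mathrm i\vartheta}$, we assume $\vartheta=0$ here and in Appendix B. Unlabelled norms are $L^2$ norms.

We use the local $H^2$ estimates for strongly elliptic equations with complex Lipschitz coefficients, in the interior and for the Dirichlet problem at a $C^{1,1}$ boundary [20, Ch. 4]. They bound the $H^2$ norm on a smaller set by the $H^1$ norm, the $L^2$ norm of the right side and the $H^{3/2}$ norm of the boundary data.

For a fixed sheet, a solution of (2.2) has $\|u\|_{2,\Sigma}<\infty$, by the difference quotient argument used in [1]. Indeed, flatten a single layer by a $C^{1,1}$ map, which keeps the coefficients Lipschitz. Tangential difference quotients preserve $H$, so coercivity bounds the tangential derivatives in $H$. The equation gives the remaining normal derivative. It remains to quantify this bound.

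### A.1. Local geometry

Write $x=(x',x_3)$. Let $D_r$ and $B_r$ denote discs in $\mathbb R^2$ and balls in $\mathbb R^3$. For a graph $\Gamma_j=\{x_3=\varphi_j(x')\}$, put
$$
n_j=(-\nabla\varphi_j,1),\qquad J_j=|n_j|,\qquad u_j(x')=u(x',\varphi_j(x')).
$$
Let $T_j$ be the $3\times2$ matrix with $\nabla_{\mathbf t}u=T_j\nabla u_j$. The norm $|T_j\,\cdot\,|$ is dual to $|\xi|_j=(|\xi|^2+(\nabla\varphi_j\cdot\xi)^2)^{1/2}$.

**Lemma A.1.** *Let $r$ be small and $y_0\in\Sigma$. Use orthonormal coordinates centered at $y_0$ in which $T_{y_0}\Sigma$ is horizontal. Then $\Sigma\cap B_r$ is covered by $k\le N$ graphs $\Gamma_j\subset\Sigma$ over $D=D_{9r}$, with $\varphi_1<\dots<\varphi_k$ and*
$$
|\varphi_j|\le2r,\qquad|\nabla\varphi_j|\le Cr^{1/2},\qquad|\nabla^2\varphi_j|\le C.\tag{A.1}
$$
*For $i<l$, the function $\theta=\varphi_l-\varphi_i$ satisfies*
$$
\theta\ge h,\qquad |T_i\nabla\theta|\le2(\kappa J_i\theta)^{1/2}(1+C\theta^{1/2}).\tag{A.2}
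$$
*The constants do not depend on $r$.*

*Proof.* Let $x_3=\varphi(x')=O(|x'|^2)$ be the graph through $y_0$. Let $\tau$ be a unit tangent vector at $p\in\Sigma\cap B_r$. The sheet contains a curve $p+t\tau+O(t^2)$, along which $x_3-\varphi=t\tau_3+O(r+t^2)$. Since $\Sigma$ is embedded, this quantity cannot change sign. Taking $t=\pm r^{1/2}$ gives $|\tau_3|\le Cr^{1/2}$.

Hence every such $p$ lies on a graph over $D_\ell$ that has bounded Hessian and satisfies (A.1) on $D$. Two of these graphs are equal or disjoint, because their coincidence set is open and closed. By (2.1), points over $D$ on distinct graphs lie on different layers. Thus $k\le N$ and $\theta\ge h$.

Fix $x'\in D$ and let $|\xi|\le C\theta(x')^{1/2}$. Taylor's formula and $\theta(x'-\xi)>0$ give $|\nabla\theta(x')|\le C\theta(x')^{1/2}$. On the segment from $x'$ to $x'-\xi$, both $\nabla\varphi_i$ and $\nabla\varphi_l$ therefore equal $\nabla\varphi_i(x')+O(\theta(x')^{1/2})$. The curvature bound reads $|\nabla^2\varphi_j\xi\cdot\xi|\le\kappa J_j|\xi|_j^2$. A second use of Taylor's formula gives
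$$
\nabla\theta\cdot\xi\le\theta+\kappa J_i(1+C\theta^{1/2})|\xi|_i^2\qquad\text{at }x'.
$$
Maximizing over $|\xi|_i^2=\theta/(\kappa J_i)$ proves (A.2). ∎

**Remark A.2.** The exact curvature bound enters only through (A.2), where $\theta\ge h$. Theorem 2.3 therefore holds with the same $\Lambda$ if the curvatures are only bounded by $\kappa+C_0h\le2\kappa$. The constant then also depends on $C_0$.

We fix $r\le1/4$ small enough for the arguments below, depending only on the parameters listed in Section 2.2. For $1\le j<k$, put
$$
G_j=\{x'\in D,\ \varphi_j<x_3<\varphi_{j+1}\},\quad \delta_j=\varphi_{j+1}-\varphi_j,\quad w_j=u_{j+1}-u_j,\quad E_j=w_j/\delta_j ,
$$
and set $E_0=E_k=0$. Integration along vertical segments gives
$$
\|\delta_j^{1/2}E_j\|_{L^2(D)}\le\|\nabla u\|_{L^2(G_j)}.\tag{A.3}
$$
Define $A_j=J_jT_j^TaT_j$ and $b_j=\varepsilon n_j\cdot n_j$, with $a$ and $\varepsilon$ evaluated on $\Gamma_j$. These coefficients are uniformly Lipschitz, and (A.2) implies
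$$
|n_j-n_i|+|A_j-A_i|+|b_j-b_i|\le C|\varphi_j-\varphi_i|^{1/2}.\tag{A.4}
$$
The reduced operator is
$$
\mathcal L_ju=-\operatorname{div}(A_j\nabla u_j)+b_{j-1}E_{j-1}-b_jE_j .
$$

### A.2. Reduction to the layers

**Lemma A.3.** *Let $d\le1$, and let $|\nabla\varphi|\le1$ and $|\nabla^2\varphi|\le C$ on $D_{2d}$. Let $Z$ be either of the sets $\{x'\in D_{2d},\ 0<\pm(x_3-\varphi)<d/2\}$. For $v\in H^2(Z)$ with trace $v_0(x')=v(x',\varphi(x'))$,*
$$
\int_{D_d}|(\nabla v)(x',\varphi(x'))|^2\le C\Big(d\,\|\operatorname{div}\varepsilon\nabla v\|_{L^2(Z)}^2+d^{-1}\|\nabla v\|_{L^2(Z)}^2+\|\nabla v_0\|^2_{L^2(D_{2d})}\Big).
$$

*Proof.* Rescale to $d=1$, subtract the mean of $v$, flatten the graph and cut off. This produces a solution of $-\operatorname{div}(\tilde\varepsilon\nabla V)+V=F$ in a half-space, with $\tilde\varepsilon$ Lipschitz and coercive. The squares of $\|F\|$ and of the $H^1$ norm of the boundary value are bounded by the right side.

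The solution with source $F$ and zero boundary value is bounded in $H^2$. For $F=0$, the Dirichlet-to-Neumann map is bounded $H^{1/2}\to H^{-1/2}$ by coercivity, and $H^{3/2}\to H^{1/2}$ by the $H^2$ estimate. By interpolation it is bounded $H^1\to L^2$. The conormal and tangential derivatives determine the gradient. ∎

**Proposition A.4.** *Let $u\in H$ have compact support in $B_r$ and $\|u\|_{2,\Sigma}<\infty$. Put $f=-\operatorname{div}\varepsilon\nabla u$ off $\Sigma$, and $\mathcal D=\|f\|+\|u\|_H$. Then there are functions $\varrho_j$ with $\|\varrho_j\|\le C\mathcal D$ such that*
$$
B(u,v)=\int_Yf\bar v+\sum_j\int_D(\mathcal L_ju+\varrho_j)\bar v_j\qquad\text{for all }v\in H.\tag{A.5}
$$
*Moreover,*
$$
\|u\|_{2,\Sigma}\le C\Big(\mathcal D+\sum_j\|\mathcal L_ju\|+\sum_j\|E_j\|\Big).\tag{A.6}
$$

*Proof.* Fix a gap and drop the index from $G,\delta,w,E$.

*Step 1: an energy estimate.* Let $v$ vanish on $\Gamma_j\cup\Gamma_{j+1}$ and for $|x'|\ge r$, and let $-\operatorname{div}\varepsilon\nabla v=F+\operatorname{div}\Phi$ in $G$. For $p\in\{1,2\}$, test with $\delta^{-p}\bar v$. The vertical Poincaré inequality gives $\int_G\delta^{-p-2}|v|^2\le\int_G\delta^{-p}|\nabla v|^2$. Since $|\nabla\delta|\le Cr^{1/2}$, the term containing $\nabla\delta$ can be absorbed. Hence
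$$
\int_G\delta^{-p}|\nabla v|^2\le C\int_G\big(\delta^{2-p}|F|^2+\delta^{-p}|\Phi|^2\big).\tag{A.7}
$$

*Step 2: the field in the gap.* Put
$$
u^\flat=u_j+(x_3-\varphi_j)E,\qquad R=|\nabla u_j|+|\nabla u_{j+1}|+\delta^{1/2}|E| .
$$
Then $\|R\|_{L^2(D)}\le C\mathcal D$ by (A.3). From $\delta\nabla E=\nabla w-E\nabla\delta$ we get $\delta|\nabla E|\le CR$. Consequently,
$$
|\nabla u^\flat-En_j|\le CR,\qquad|\operatorname{div}(\varepsilon En_j)|\le CR/\delta .
$$
Apply (A.7) to $u-u^\flat$ with $p=1$, $F=f+\operatorname{div}(\varepsilon En_j)$ and $\Phi=\varepsilon(\nabla u^\flat-En_j)$. This gives
$$
\int_G\delta^{-1}|\nabla u-En_j|^2\le C\mathcal D^2.\tag{A.8}
$$

*Step 3: the traces of the field.* Choose a maximal disjoint family of discs $D_{d/3}(x_0')$ with $x'_0\in\overline{D_r}$ and $d=\delta(x_0')$. Since $|\nabla\delta|\le1/4$, the discs $D_d(x_0')$ cover $D_r$. The discs $D'=D_{2d}(x_0')\subset D$ have bounded overlap, and $d/2\le\delta\le3d/2$ on $D'$.

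Let $E'$ be the mean of $E$ over $D'$, and put $n'=n_j(x_0')$ and $v=u-E'n'\cdot x$. Poincaré's inequality gives
$$
\|E-E'\|_{L^2(D')}+d^{1/2}\|E'\|_{L^2(D')}\le C\|R\|_{L^2(D')}.
$$
On $D'$ we also have $|n_j-n'|+|n_{j+1}-n'|\le Cd^{1/2}$. Hence the $L^2(D')$ norms of $En_j-E'n'$, $\nabla v_j$ and $\nabla v_{j+1}$ are at most $C\|R\|_{L^2(D')}$. Finally, $|\operatorname{div}\varepsilon\nabla v|\le|f|+C|E'|$.

Apply Lemma A.3 to $v$ at both graphs, sum over the discs, and use (A.8) and (A.4). Below $\Gamma_1$ and above $\Gamma_k$, apply Lemma A.3 with $d=r$ to $u$ itself. Altogether,
$$
\|\nabla u^+-E_jn_j\|_{L^2(\Gamma_j)}+\|\nabla u^--E_{j-1}n_j\|_{L^2(\Gamma_j)}\le C\mathcal D\qquad(1\le j\le k),\tag{A.9}
$$
where $+$ denotes the trace from above. Integration by parts in $B(u,v)$ produces on $\Gamma_j$ the density
$$
-\operatorname{div}(A_j\nabla u_j)+\varepsilon(\nabla u^--\nabla u^+)\cdot n_j .
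$$
Now (A.5) follows from (A.9), (A.4) and (A.3).

*Step 4: second derivatives.* Let $\mathcal D'$ be the bracket in (A.6). The interior estimate for $\operatorname{div}(A_j\nabla\,\cdot\,)$ gives $\|u_j\|_{H^2}\le C\mathcal D'$. The traces of $\nabla u$ are controlled by (A.9). Below $\Gamma_1$ and above $\Gamma_k$, the Dirichlet estimate on a region of fixed size bounds $\nabla^2u$.

In a gap we have
$$
\int_D\delta|\nabla E|^2=-\int_D\bar E\,\Delta w-\int_DE\,\nabla\delta\cdot\nabla\bar E .
$$
Since $|\nabla\delta|\le C\delta^{1/2}$, it follows that $\|\delta^{1/2}\nabla E\|\le C\mathcal D'$. Differentiating $w=\delta E$ twice shows that
$$
|\nabla^2u^\flat|\le C\big(|\nabla^2u_j|+|\nabla^2w|+|E|+|\nabla E|\big).
$$
Thus $\|\nabla u^\flat\|_{H^1(G)}\le C\mathcal D'$.

Apply the rescaled Dirichlet estimate to $v=u-u^\flat$ over each disc of Step 3. Summing, and then using (A.7) with $p=2$, gives
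$$
\int_G|\nabla^2v|^2\le C\int_G\big(|\operatorname{div}\varepsilon\nabla v|^2+\delta^{-2}|\nabla v|^2\big)\le C\int_G|\operatorname{div}\varepsilon\nabla v|^2\le C\mathcal D'^2 .
$$
This proves (A.6). ∎

### A.3. The reduced system

**Proposition A.5.** *Let $u$ be as in Proposition A.4, and put $K=\|u\|_H+\sum_j\|\mathcal L_ju\|$. Then $\|E_j\|\le C\Lambda(h)K$ for all $j$.*

*Proof.* If $s_*\ge1$, put $s=1$. If $s_*<1$, put $s=s_*+\lambda$, where $\lambda\in(0,1/4]$ is so small that $s\le1$ and $s<s_n$ for $2\le n<N$. For an interval $I=\{i,\dots,l\}\subset\{1,\dots,k\}$ with $i<l$, let
$$
\theta_I=\varphi_l-\varphi_i,\qquad e_I=\sum_{j=i}^{l-1}\frac{|w_j|^2}{\delta_j},\qquad S_I=\int_D\theta_I^{-s}e_I .
$$
We prove by downward induction on $|I|$ that
$$
S_I\le Ch^{1-s}\Lambda(h)^2K^2.\tag{A.10}
$$
This suffices, since $S_{\{j,j+1\}}\ge h^{1-s}\|E_j\|^2$. Note that $h^{1-s}\Lambda(h)^2\ge1$.

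*Step 1: a discrete Poincaré inequality.* Write $n=|I|$, $\theta=\theta_I$ and $e=e_I$. Let $v=(v_j)_{j\in I}$ be the vector $(u_j)_{j\in I}$ minus the average of its entries. Then $v=\sum_{j=i}^{l-1}w_j\mathbf c_j$, where $\mathbf c_j$ is the indicator vector of $\{j+1,\dots,l\}$ minus its average. With $p=l-j$ we have $|\mathbf c_j|^2=p(n-p)/n\le1/\mu_n$. By the Cauchy–Schwarz inequality,
$$
|v|^2\le\theta e/\mu_n.\tag{A.11}
$$

*Step 2: weighted coercivity.* For a Lipschitz weight $W$, multiply $\mathcal L_ju$ by $W\bar v_j$ and sum over $j\in I$. Since $\sum_jv_j=0$,
$$
\begin{aligned}
&\int_D\Big[\sum_{j\in I}A_i\nabla v_j\cdot\nabla(W\bar v_j)+W\sum_{j=i}^{l-1}b_j\frac{|w_j|^2}{\delta_j}\Big]\\
&\quad=\int_D\Big[\sum_{j\in I}\Big(W\bar v_j\,\mathcal L_ju-(A_j-A_i)\nabla u_j\cdot\nabla(W\bar v_j)\Big)+W\big(b_lE_l\bar v_l-b_{i-1}E_{i-1}\bar v_i\big)\Big].
\end{aligned}\tag{A.12}
$$

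Suppose that $W=\Omega(\theta)$, where $\Omega>0$ satisfies, on $[h,1]$,
$$
-t\,\Omega'(t)/\Omega(t)=s_n-\varpi(t),\qquad ct^{1/4}\le\varpi(t)\le s_n .
$$
Put $P=(\alpha J_i)^{1/2}|T_i\nabla v|$ and $Q=\beta^{1/2}J_ie^{1/2}$. By (A.2), (A.11) and the definition of $s_n$,
$$
\begin{aligned}
\Big|\sum_j\bar v_jA_i\nabla v_j\cdot\nabla W\Big|&\le MJ_i\,|T_i\nabla v|\,|v|\,(s_n-\varpi)\,\Omega\,\frac{|T_i\nabla\theta|}\theta\\
&\le2\Big(1-\frac\varpi{s_n}\Big)(1+C\theta^{1/2})\,\Omega PQ .
\end{aligned}
$$
We also have $\operatorname{Re}\sum_jA_i\nabla v_j\cdot\nabla\bar v_j\ge P^2$ and $\operatorname{Re}b_j\ge\beta J_i^2(1-C\theta^{1/2})$. The real part of the left integrand in (A.12) is therefore at least
$$
\Big(\frac\varpi{s_n}-C\theta^{1/2}\Big)\Omega\,(P^2+Q^2)\ge c\,\varpi\Omega\,(|\nabla v|^2+e).\tag{A.13}
$$
The last inequality holds because $\theta\le4r$ and $r$ is small.

*Step 3: the case $n=N$ and $s_*\le1$.* Here $E_{i-1}=E_l=0$. Choose
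$$
\varpi(t)=\begin{cases}\frac{s_*}2\big(t^\lambda+(h/t)^\lambda\big),&s_*<1,\\[2pt] \frac12\big(t^{1/4}+1/\log(e/h)\big),&s_*=1,\end{cases}
\qquad\Omega(t)=t^{-s_*}\exp\int_h^t\varpi(t')\frac{dt'}{t'} .
$$
The integral is bounded independently of $h$, so $\Omega$ is comparable to $t^{-s_*}$. By (A.2), (A.4) and (A.11), the modulus of the right integrand in (A.12) is at most
$$
C\theta^{1/2}\Omega\,(|\nabla v|+e^{1/2})\sum_j\big(|\mathcal L_ju|+|\nabla u_j|\big).
$$
Together with (A.13) and the Cauchy–Schwarz inequality, this gives
$$
\int_D\varpi\Omega\,e\le CK^2\sup_{h\le t\le1}\frac{t\,\Omega(t)}{\varpi(t)} .
$$
If $s_*<1$, the supremum is bounded because $\lambda\le1-s_*$, and $\varpi\Omega\ge ch^\lambda t^{-s}$. If $s_*=1$, the supremum is at most $C\Lambda(h)$, and $\varpi\Omega\ge c/(t\Lambda(h))$. In both cases (A.10) follows.

*Step 4: all other cases.* Now $s<s_n$. Let $I_+=I\cup\{l+1\}$ and $I_-=I\cup\{i-1\}$, and put
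$$
\zeta_\pm=1-\theta/\theta_{I_\pm},\qquad\zeta=\zeta_+\zeta_- .
$$
If the additional layer does not exist, set $\zeta_\pm=1$ and omit the terms with $I_\pm$. We have
$$
|\nabla\zeta_\pm|\le C\theta^{1/2}/\theta_{I_\pm},\qquad \zeta_+E_l=w_l/\theta_{I_+},\qquad\zeta_-E_{i-1}=w_{i-1}/\theta_{I_-},
$$
and $1-\zeta^2\le2\sum_\pm\theta/\theta_{I_\pm}$. Since $s\le1$, these relations and (A.11) imply
$$
\theta^{-s}|\nabla\zeta|^2|v|^2+\zeta^2\theta^{1-s}\big(|E_{i-1}|^2+|E_l|^2\big)+(1-\zeta^2)\theta^{-s}e\le C\sum_\pm\theta_{I_\pm}^{-s}e_{I_\pm}.\tag{A.14}
$$

Use (A.12) with $W=\zeta^2\theta^{-s}$. Put $\mathcal Z^2=\int_DW(|\nabla v|^2+e)$ and $S'=S_{I_+}+S_{I_-}$. By (A.13) with $\varpi=s_n-s$, the terms on the left that do not contain $\nabla\zeta$ have real part at least $c\mathcal Z^2$.

By (A.11) and (A.14), the remaining term on the left and the terms with $E_{i-1}$ and $E_l$ are at most $CS'^{1/2}\mathcal Z$. The terms with $\mathcal L_ju$ and $A_j-A_i$ are at most $CK(\mathcal Z+S'^{1/2})$, by (A.4) and $\theta^{1-s}\le1$. Hence $\mathcal Z^2\le C(K^2+S')$.

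The last term on the left of (A.14) now gives $S_I\le C(K^2+S')$. The induction hypothesis bounds $S'$, and (A.10) follows. ∎

*Proof of Theorem 2.3.* Cover $Y$ by a bounded number of balls $B_{r/2}$ centered on $\Sigma$ and balls of radius $r/8$ whose doubles miss $\Sigma$. Lemma A.1 gives a uniform area bound and the uniform trace inequality $\|v\|_{L^2(\Sigma)}\le C\|v\|_{H^1(Y)}$. The Lax–Milgram lemma then gives existence, uniqueness and the bound for $\|u\|_H$.

On the balls away from $\Sigma$, use the interior estimate. On the others, take $\eta\in C_c^\infty(B_r)$ with $\eta=1$ on $B_{r/2}$. Then $\eta u$ solves (2.2) with data bounded in $L^2$ by $C(\|f\|+\|g\|)$. By (A.5), the same bound holds for $\mathcal L_j(\eta u)$. Proposition A.5 and (A.6) give the estimate.

The corrector $\chi_i$ has data $f=\operatorname{div}(\varepsilon\nabla y_i)$ and $g=\operatorname{div}_{\mathbf t}(a\nabla_{\mathbf t}y_i)_{\mathbf t}$, where the last subscript denotes tangential projection. Both are uniformly bounded. ∎

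## Appendix B. Proof of Theorem 2.5

The left side of (2.3) is bounded, so we may assume that $d$ is small.

*Step 1: a bound that depends on the gap.* Suppose that both sheets have gap at least $h$, and write $\Lambda=\Lambda(h)$. We show that the left side of (2.3) is at most $Cd\Lambda^2$.

Interpolation gives $\|\nabla_{\mathbf t}(q_1-q_0)\|_{L^\infty}\le Cd^{1/2}$. Hence the maps $X_t=X_0+t(q_1-q_0)$, $0\le t\le1$, are uniformly $C^{1,1}$ immersions.

Let $\chi$ be any of the correctors $\chi_i^k$, $k=0,1$. By Theorem 2.3, $|\nabla\chi|^2$ has $BV(Y)$ norm at most $C\Lambda^2$. If $\tilde\chi$ is a mollification of $\chi$, then $|\nabla\tilde\chi|^2$ is dominated by the mollification of $|\nabla\chi|^2$. The $W^{1,1}$ trace theorem therefore gives $\|(\nabla\tilde\chi)\circ X_t\|_{L^2(\hat\Sigma)}\le C\Lambda$. Integrating in $t$ and removing the mollification, we obtain
$$
\|\chi\circ X_1-\chi\circ X_0\|_{L^2(\hat\Sigma)}\le Cd\Lambda.\tag{B.1}
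$$

Let $\hat a_k(U,V)=\int_{\hat\Sigma}\hat A_k\nabla_{\mathbf t}U\cdot\nabla_{\mathbf t}V$ be the symmetric bilinear surface form pulled back by $X_k$. The tensor $\hat A_k$ is linear in $a\circ X_k$ and smooth in $dX_k$. Thus
$$
\hat A_1-\hat A_0=\mathcal M\,\nabla_{\mathbf t}(q_1-q_0)+O(d)
$$
with a uniformly bounded and Lipschitz tensor $\mathcal M$. Integration by parts gives
$$
|(\hat a_1-\hat a_0)(U,V)|\le Cd\,\|\nabla_{\mathbf t}U\|_{H^1(\hat\Sigma)}\|\nabla_{\mathbf t}V\|_{H^1(\hat\Sigma)}.\tag{B.2}
$$

Put $u_i^k=y_i+\chi_i^k$ and $\hat u_i^k=u_i^k\circ X_k$, so that $\|\nabla_{\mathbf t}\hat u_i^k\|_{H^1}\le C\Lambda$. The differences $v_i=u_i^1-u_i^0$ and $\hat v_i=\hat u_i^1-\hat u_i^0$ are single-valued. By (B.1), $\|v_i\circ X_k-\hat v_i\|\le Cd\Lambda$.

By (1.1) and density, for every $v\in H^1(Y)$,
$$
\int_Y\varepsilon\nabla u_j^k\cdot\nabla v=\int_{\hat\Sigma}\operatorname{div}_{\mathbf t}(\hat A_k\nabla_{\mathbf t}\hat u_j^k)\;v\circ X_k .
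$$
Consequently,
$$
\Big|\int_Y\varepsilon\nabla u_j^k\cdot\nabla v_i+\hat a_k(\hat u_j^k,\hat v_i)\Big|\le Cd\Lambda^2,\tag{B.3}
$$
and the same holds with $v_i$ and $\hat v_i$ conjugated.

Take $i=j$ in the conjugated version and subtract the case $k=0$ from the case $k=1$. Coercivity and (B.2) give $\|\nabla v_i\|^2+\|\nabla_{\mathbf t}\hat v_i\|^2\le Cd\Lambda^2$. Since $|\nabla_{\mathbf t}(q_1-q_0)|^2\le Cd$, this bounds both corrector terms in (2.3).

The conjugation in the formula for $\varepsilon^{\rm eff}$ may be dropped, because $\bar\chi_i-\chi_i$ is a test function. By symmetry of the tensors,
$$
\begin{aligned}
\varepsilon^{\rm eff}_{ij}(q_1)-\varepsilon^{\rm eff}_{ij}(q_0)={}&\int_Y\varepsilon\nabla u_j^0\cdot\nabla v_i+\hat a_0(\hat u_j^0,\hat v_i)+\int_Y\varepsilon\nabla u_i^1\cdot\nabla v_j+\hat a_1(\hat u_i^1,\hat v_j)\\&+(\hat a_1-\hat a_0)(\hat u_j^0,\hat u_i^1).
\end{aligned}
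$$
This is $O(d\Lambda^2)$ by (B.2) and (B.3).

*Step 2: opening the gaps.* Let $q\in\mathcal Q$ and $\Sigma=X(\hat\Sigma)$. Cover $\Sigma$ by a bounded number of balls $B_{r/2}$ from Lemma A.1, indexed by $m$. For each, let $\mathbf e_m$ be the vertical unit vector, and let $j_m(p)$ be the index of the graph containing $p$. Take cutoffs $0\le\eta_m\in C_c^\infty(B_{3r/4})$ equal to $1$ on $B_{r/2}$. Define
$$
V=\sum_m\eta_m\,j_m\,\mathbf e_m\ \text{ on }\Sigma,\qquad q^\tau=q+\tau V\circ X .
$$
Each $j_m$ is locally constant, so $\|V\circ X\|_{C^{1,1}}\le C$. We claim that, for small $\tau$, the images of two points $p,p'$ on different layers are at distance at least $\tau/4$.

This is clear unless $|p-p'|\le C\tau$. In that case, let $\nu$ be the unit normal at $p$ that points towards the layer of $p'$. Taylor's formula gives $(p'-p)\cdot\nu\ge-C\tau^2$. If $\eta_m$ is nonzero at $p$ or $p'$, then $j_m(p')-j_m(p)$ is a nonzero integer with the sign of $\mathbf e_m\cdot\nu$, and $|\mathbf e_m\cdot\nu|\ge1/2$. Hence $(V(p')-V(p))\cdot\nu\ge\frac12-C\tau$, which proves the claim.

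By (2.1), points that are not on different layers remain distinct. Also by (2.1), points that lie on different layers after the deformation either did so before or were at distance at least $\ell/4$. So $q^\tau$ defines a sheet with gap at least $\tau/4$, curvatures at most $\kappa+C\tau$, and at most $N$ layers in balls of radius $\rho/2$. By Remark A.2, Step 1 applies to these sheets with uniform constants.

*Step 3: summation.* The square root of the left side of (2.3) is a pseudometric $\mathfrak d(q_0,q_1)$. Put $\tau_n=2^{-n}d$. Steps 1 and 2 give
$$
\mathfrak d(q^{\tau_n},q^{\tau_{n+1}})\le C\tau_n^{1/2}\Lambda(\tau_n).
$$
Once $\tau_n\le h(\Sigma)$, the same bound holds for $\mathfrak d(q^{\tau_n},q)$, which therefore tends to zero. Since $s_*>0$, summation gives $\mathfrak d(q,q^d)\le Cd^{1/2}\Lambda(d)$.

Finally, $q_0^d$ and $q_1^d$ differ by at most $Cd$ and have gaps at least $d/4$. Step 1 and the triangle inequality complete the proof. ∎

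## Appendix C. Proof of Theorem 4.1

Fix a small $r_1>0$, depending only on $\kappa$. Let $\psi$ be the periodic function given on $[-\frac12,\frac12]^2$ by
$$
\psi(x')=\begin{cases}\frac\kappa2|x'|^2,&|x'|\le r_1,\\ \kappa r_1^2-\frac\kappa2(2r_1-|x'|)^2,&r_1\le|x'|\le2r_1,\\ \kappa r_1^2,&\text{otherwise.}\end{cases}
$$
Then $|\nabla^2\psi|\le\kappa$ in the operator norm, and $|\nabla\psi|^2\le2\kappa\psi$. Put $m=\lfloor N/2\rfloor$. Let $\Sigma_h$ be the union of the graphs
$$
\varphi_j=(j-m-\tfrac12)h-\psi\quad(1\le j\le m),\qquad\varphi_j=(j-m-\tfrac12)h+\psi\quad(m<j\le N).
$$
For small $h$, this sheet belongs to $\mathcal S(\kappa,N)$ and has gap between $h/2$ and $h$.

We use the chart of Lemma A.1 at $(0,0,h/2)$, with $r\le r_1$. On $D_{r_1}$ the middle gap is $\delta=\delta_m=h+\kappa|x'|^2$, and all other gaps equal $h$. The coefficients $A=A_j$ and $b=b_j$ do not depend on $j$. They satisfy $A=aI+O(\delta)$, $\nabla A=O(\delta^{1/2})$ and $b=\varepsilon+O(\delta)$. Radial functions are integrated with $dx'=(\pi/\kappa)\,d\delta$. A direct computation gives
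$$
\Delta\delta^{\gamma/2}=\kappa\gamma^2\delta^{\gamma/2-1}+\kappa\gamma(2-\gamma)\,h\,\delta^{\gamma/2-2}.\tag{C.1}
$$

Let $u$ solve (2.2), and let $\eta\in C_c^\infty(B_r)$ equal $1$ on $B_{r/2}$. As in the proof of Theorem 2.3, $\|\mathcal L_j(\eta u)\|\le C(\|f\|+\|g\|)$. The sum of $\mathcal L_j(\eta u)$ over $j\le m$ telescopes, which gives
$$
\|E_m\|_{L^2(D_{r/4})}\le C\big(\|u\|_{H^2(\Sigma_h)}+\|f\|+\|g\|\big).\tag{C.2}
$$

*Proof of (a).* Write $\Lambda=\Lambda(h)$. Choose $\eta_1\in C_c^\infty(D_{r/4})$ equal to $1$ near $0$, and a nonzero $\eta_2\in C_c^\infty(\frac13,\frac23)$. On $D_{r/4}$ set
$$
w=\begin{cases}\eta_1\,\delta^{\gamma/2},&s_*<1,\\ \Lambda^{1/2}\,\eta_2(\log\delta/\log h)\,\delta^{\gamma/2},&s_*=1,\end{cases}
$$
and extend $w$ by zero. Radial integration gives, for each fixed $k\ge2$ and all small $h$,
$$
\|\nabla w\|+\|\delta^{-1/2}w\|\le C,\qquad\|w\|_{H^2}\le C\Lambda,\qquad\|w/\delta\|_{L^2(\delta>k^2h)}\ge ck^{s_*-1}\Lambda,\tag{C.3}
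$$
with $c$ independent of $k$.

Consider the residual $\Psi=-\mu_N^{-1}\operatorname{div}(A\nabla w)+bw/\delta$. Its leading terms cancel, by (C.1) and $\kappa a\gamma^2=\mu_N\varepsilon$. If $s_*<1$, then $|\Psi|\le C(1+h\delta^{s_*/2-2})$. If $s_*=1$, then $\Psi$ is supported in $\{h^{2/3}<\delta<h^{1/3}\}$, and
$$
|\Psi|\le C\Lambda^{1/2}\big(\Lambda^{-1}\delta^{-1/2}+h\delta^{-3/2}+\delta^{1/2}\big).
$$
In both cases $\Psi=\Psi_1+\Psi_2$ with $\|\Psi_1\|\le C$ and $\|\delta^{1/2}\Psi_2\|\le Ch^{1/2}\Lambda$. In the second case we may take $\Psi_2=0$.

Prescribe the trace $c_jw$ on the $j$th graph, where
$$
c_j=-\frac1{m\mu_N}\quad(j\le m),\qquad c_j=\frac1{(N-m)\mu_N}\quad(j>m).
$$
Then $c_{m+1}-c_m=1$. The harmonic extension of these traces to $Y\setminus\Sigma_h$ is piecewise $H^2$. It is bounded in $H^1(Y)$, by (C.3) and comparison with the extension that is linear in $x_3$ between the graphs.

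Let $U$ be $\eta$ times the harmonic extension. Proposition A.4 applies to $U$ with $\mathcal D\le C$. Put $j'=m$ for $j\le m$ and $j'=m+1$ for $j>m$. For every $v\in H$,
$$
\sum_j\bar v_j\,\mathcal L_jU=\Psi\,(\bar v_{m+1}-\bar v_m)-\operatorname{div}(A\nabla w)\sum_jc_j(\bar v_j-\bar v_{j'}).
$$
By (A.3), $\|v_j-v_{j'}\|\le Ch^{1/2}\|\nabla v\|$ and $\|\delta^{-1/2}(v_{m+1}-v_m)\|\le\|\nabla v\|$. Hence
$$
B(U,v)=\int_Yf\bar v+\int_{\Sigma_h}g\bar v+\mathcal R(v),\qquad\|f\|+\|g\|\le C,\qquad|\mathcal R(v)|\le Ch^{1/2}\Lambda\|\nabla v\| .
$$

Solve $B(U',v)=\mathcal R(v)$ by the Lax–Milgram lemma, so that $\|\nabla U'\|\le Ch^{1/2}\Lambda$. Then $u=U-U'$, normalized to mean zero, solves (2.2) with data $f,g$. By (A.3) and (C.3),
$$
\|E_m\|_{L^2(D_{r/4}\cap\{\delta>k^2h\})}\ge\big(ck^{s_*-1}-Ck^{-1}\big)\Lambda .
$$
Fix $k$ so large that the bracket is positive. Since $\Lambda\to\infty$, assertion (a) follows from (C.2) after scaling the data by a constant. ∎

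*Proof of (b).* We may take $\varepsilon=1$ and $a=z$. First let $z>0$ and $s=s_*=\gamma<1$. By uniqueness, $\chi_3$ is real and odd in $y_3$. Thus $y_3+\chi_3$ equals $0$ at $y_3=0$ and $\frac12$ at $y_3=\frac12$.

With $\varphi=\psi+h/2$ and $t=y_3/\varphi$, define
$$
V=\begin{cases}\varphi^{s/2}\big(t-C_1\varphi\,t(1-t)\big),&0\le y_3\le\varphi,\\ \varphi^{s/2}+C_2\big(e^{(2\kappa+1)(y_3-\varphi)}-1\big),&\varphi\le y_3\le\frac12 .\end{cases}
$$

Below the sheet, $\partial_3^2V=2C_1\varphi^{s/2-1}$. The horizontal Laplacian has modulus at most $C_0(1+C_1\varphi)\varphi^{s/2-1}$, where $C_0$ depends only on $\kappa$. Take $C_1=C_0$, and let $r_1$ and $h$ be so small that $C_0\varphi\le1$. Then $\Delta V\ge0$ below the sheet.

Above the sheet, the exponential has Laplacian at least $1$, and $\Delta\varphi^{s/2}\ge-C$. Hence $\Delta V\ge0$ there if $C_2$ is large.

By (C.1), $z\Delta\varphi^{s/2}\ge\varphi^{s/2-1}$ on $D_{r_1}$. Outside $D_{r_1}$, the function $\varphi$ is bounded below. The density of $B(V,\cdot)$ on the sheet therefore satisfies
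$$
-\operatorname{div}(A\nabla\varphi^{s/2})+(1+|\nabla\varphi|^2)\big(\varphi^{s/2-1}(1+C_1\varphi)-(2\kappa+1)C_2\big)\le C-C_2 .
$$
So $V$ is a subsolution for large $C_2$, independent of $h$. It vanishes at $y_3=0$ and is uniformly bounded. For small $c>0$, testing with the positive part of $cV-y_3-\chi_3$ gives $y_3+\chi_3\ge cV$. The gap field of $\chi_3$ thus satisfies $E_1+1\ge c\varphi^{s/2-1}$. Radial integration and (C.2) prove the first assertion.

For the second assertion, let $O=\{z\notin(-\infty,0]:\operatorname{Re}\gamma<1\}$. This set is connected, being a conformal image of a strip. The map $z\mapsto\chi_3$ is holomorphic with values in $H$ and locally bounded in $H^2(\Sigma_h)$. It is therefore holomorphic with values in $H^2(\Sigma_h)$. Hence
$$
p_h(z)=\frac{\log\|\chi_3\|_{H^2(\Sigma_h)}}{\log(1/h)}-\frac{1-\operatorname{Re}\gamma(z)}2
$$
is subharmonic on $O$. Apply Theorem 2.3 with constants $\alpha,\beta,M$ that are valid on a small neighborhood of a given $z$. This shows that $\limsup_{h\to0}p_h\le0$ locally uniformly. At real points of $O$, the first assertion gives $p_h\to0$.

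We use the following compactness theorem [21, Thm. 4.1.9]. Suppose that a sequence of subharmonic functions on a domain is locally uniformly bounded above and does not tend to $-\infty$ locally uniformly. Then a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function $p$, and its pointwise upper limit is at most $p$.

Here $p\le0$ on $O$ and $p=0$ at the real points. The maximum principle gives $p\equiv0$. A further subsequence converges to zero almost everywhere, which proves the assertion. ∎
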